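\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ub}{\underline{b}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Risk Aversion in Asymmetric First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether greater risk aversion raises equilibrium bids in a private-value first-price auction when bidders are not alike. Let an exchangeable group face an independent set of i.i.d.\ rivals, who have their own value distribution and utility. Under single-crossing and regularity conditions on the primitives, making the group more risk averse weakly raises the bid of almost every one of its types that still profits from the auction. This holds across all monotone, group-symmetric equilibria without overbidding, with no smoothness or boundary condition on bids. The conclusion can fail if there is a third group, or if both groups become more risk averse, and revenue can fall. With any number of independent bidders and a binding reserve, a weighted sum of the bid changes is nevertheless nonnegative.
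\end{abstract}
\maketitle

\noindent\textbf{\textit{JEL Classifications:}} D44; D81

\section{Introduction}

First-price auctions rarely bring together identical bidders. Incumbents face entrants, large firms face small ones, and they differ both in what the good is worth to them and in how much risk they will bear.\footnote{\citet{campo} and \citet{aryal} estimate such differences in risk aversion in procurement.} Yet the best-known prediction about risk aversion in these auctions, that it raises bids, comes from symmetric models. Does a bidder who becomes more risk averse still bid more once rivals unlike her have responded?

With symmetric bidders the answer is well understood.\footnote{See \citet{holt}, \citet{rs} and \citet{mr84}. \citet{hmz} study reserve prices, and \citet{cg} compare auction formats when types are multidimensional.} Our starting point is Theorem~4.2 of \citet{pw26}. If types are exchangeable and the common utility function is made more concave, then smooth, strictly increasing symmetric equilibria that start from the same lowest bid are ordered pointwise. The force at work is that a higher bid is \emph{safer}, in the sense of \citet{pw23}. Symmetry turns this force into an equilibrium statement by reducing equilibrium to one scalar differential equation.

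Less is known without symmetry. \citet{lebrun98} obtains comparative statics for risk-neutral bidders when a value distribution rises in the reverse hazard rate order, and \citet{mm} study bidders with different constant relative risk aversion.\footnote{With two independent bidders, giving one the utility \(x^{\rho}\) is strategically equivalent to keeping her risk neutral and replacing her rival's value distribution \(F\) by \(F^{1/\rho}\). Lebrun's analysis therefore covers two bidders with power utilities, under his regularity conditions. A general concave transformation has no such reduction.} We know of no earlier result for a general increase in risk aversion. The obstacle is that rivals may respond by bidding \emph{less}, and this feeds back into the incentives of the bidders whose preferences changed.

Our main result, Theorem~\ref{thm:main}, shows that the feedback never overturns the direct effect when the rivals form a single i.i.d.\ group. We take an exchangeable group of bidders and add any number of independent outsiders, who share their own value distribution and utility. If the first group becomes more risk averse, almost all of its types that still profit from the auction bid weakly more. We impose single crossing and some regularity on the correlation, and we compare all monotone, group-symmetric equilibria without overbidding. Bid functions may jump, the groups may bid over different ranges, and the lowest winning bid is free to move. With no outsiders we recover the conclusion of \citet{pw26} under our conditions on the primitives. With two independent bidders and constant outside options, the result covers all bounded atomless value distributions and all equilibria without overbidding.

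We then show that the theorem cannot be extended in either of two natural directions. If both groups become more risk averse, some bids can fall, and so can revenue. Indeed, for \emph{every} smooth, nontrivial increase in a common utility's risk aversion, there is a two-bidder auction in which some types bid strictly less (Proposition~\ref{prop:both}).\footnote{The mechanism is related to that of \citet{dm}, who find that first-price revenue can fall when discretely distributed values rise.} And if a bidder faces two \emph{different} rivals, making her alone more risk averse can lower her own bid (Proposition~\ref{prop:three}). What survives any amount of asymmetry is an average statement. With independent bidders and a binding reserve, a weighted sum of the bid changes is nonnegative, whichever bidders become more risk averse (Theorem~\ref{thm:average}).

The proof of the main theorem uses incentive constraints in place of differential equations. They restrict how one group's bid distribution can move over an interval on which the other's has shifted, and a counting argument shows that the restrictions cannot all hold if the more risk-averse group retreats.\footnote{Comparing two equilibria through the ratios of their bid distributions is familiar from uniqueness proofs such as that of \citet{mr03}. To control the lowest bids we translate one equilibrium along the bid axis, in the spirit of the sliding argument of \citet{lebrun06}. Theorem~\ref{thm:average} adds up weighted incentive constraints across two equilibria, an idea that goes back to \citet{rosen}.}

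\section{Auxiliary Results}

Consider a bidder with value \(v\), outside option \(s\), and willingness to pay \(w\coloneqq v-s\). Her utility \(u\colon\mathbb R\to\mathbb R\) is continuous, strictly increasing and concave. She becomes \emph{more risk averse} if \(u\) is replaced by \(\hat u=\phi\circ u\), where \(\phi\) has the same three properties.\footnote{The proofs evaluate utilities only at or above the outside option, so they also cover \(u(x)=x^\rho\), \(0<\rho\le1\), with \(s=0\).} Hats mark post-transformation objects throughout. For a bid \(b<w\), let
\[
g(b)\coloneqq u(v-b)-u(s)\qquad\text{and}\qquad \lambda(b)\coloneqq\frac{u'_-(v-b)}{g(b)},
\]
where \(u'_-\) is the left derivative. Set \(g(w)=0\), and \(\lambda(b)=+\infty\) for \(b\ge w\). We call \(g\) the \emph{gain} from winning. The rate \(\lambda\) is the proportional cost of bidding more, since \(\log g(a)-\log g(c)=\int_a^c\lambda(b)\,db\) for \(a<c\le w\).

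\begin{lemma}\label{lem:safe}
On \((-\infty,w)\), \(\lambda\) is increasing and \(0<\lambda(b)\le 1/(w-b)\). Moreover, \(\hat g/g\) is nondecreasing and \(\hat\lambda\le\lambda\).
\end{lemma}
\begin{proof}
The first sentence holds because \(u\) is concave and strictly increasing. The ratio \(\hat g(b)/g(b)\) is the slope of the chord of \(\phi\) from \(u(s)\) to \(u(v-b)\), which weakly rises with \(b\). The right derivative of its logarithm is \(\lambda-\hat\lambda\).
\end{proof}

The second part says that higher bids are safer. It is due to \citet{pw26}, whose marginal tradeoff \(M_u\) is \(1/\lambda\). We also use a classical fact.

\begin{theorem}[\citealp{banach}]\label{thm:banach}
A continuous function of bounded variation on a compact interval takes almost every real value only finitely many times.
\end{theorem}

\section{Bidding and Risk Aversion}\label{sec:model}

One good is sold by first-price auction with minimum bid \(r\in\mathbb R\), which need not bind. Ties are broken uniformly. The \(n\ge2\) bidders are divided into groups, and group \(i\) has \(n_i\ge1\) members. Each bidder privately observes her \emph{rank} \(t\), which is uniform on \((0,1)\). Ranks are exchangeable within each group, and the groups are mutually independent.

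A member of group \(i\) has utility \(u_i\), value \(v_i(t)\) and outside option \(s_i(t)\), where \(v_i\) and \(s_i\) are bounded and measurable. These define \(w_i(t)\), \(g_i(t,b)\) and \(\lambda_i(t,b)\) as above. Let \(F_i\) be the distribution function of \(w_i\). Let \(q_i(t,z)\) be the probability that all other members of group \(i\) have ranks at most \(z\), given own rank \(t\), with \(q_i\equiv1\) if \(n_i=1\). We maintain the following assumption.

\begin{assumption}\label{ass}
For each group \(i\):
\begin{enumerate}
\item \(w_i\) is nondecreasing, and \(\lambda_i(t,b)>\lambda_i(t',b)\) whenever \(t<t'\) and \(b<w_i(t)\).
\item On \((0,1]^2\), \(q_i\) is positive, and \(q_i\) and \(\partial_zq_i\) are continuous. If \(n_i\ge2\), then \(\Lambda_i(z)\coloneqq\partial_z\log q_i(t,z)|_{t=z}\) is positive on \((0,1)\).
\item If \(n_i\ge2\), then \(\int_0^1\Lambda_i(z)\,dz=\infty\).
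\end{enumerate}
\end{assumption}

Part (1) is single crossing, and we need it only before the transformation. It holds for every utility if \(v_i\) is strictly increasing and \(s_i\) is constant or decreasing. It also holds under risk neutrality whenever \(w_i\) is strictly increasing. Parts (2) and (3) hold if the group's ranks have a continuous, positive joint density on the closed unit cube, and in particular if they are independent. Affiliation is not required. If \(n_i=1\), then \(\Lambda_i=0\).

Let \(E(u)\) be the set of equilibria of the following form. All members of group \(i\) use the same nondecreasing \(\beta_i\colon(0,1)\to\{-\infty\}\cup[r,\infty)\), where \(-\infty\) means abstaining. Nobody overbids, so \(\beta_i\le w_i\). Almost every rank plays a best response, and we call these ranks \emph{optimizing}. Define \(E(\hat u)\) likewise for utilities \(\hat u_i=\phi_i\circ u_i\). Our theorems compare equilibria and do not assert that they exist.

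Given \(\beta\in E(u)\), let \(G_i\) be the distribution function of \(\beta_i\), so that \(G_i\ge F_i\). The \emph{floor}, or lowest winning bid, is
\[
\ub\coloneqq\inf\{b\ge r\colon G_i(b)>0\text{ for all }i\}.
\]
Group \(i\) \emph{pools} if \(G_i(\ub)>F_i(\ub)\). The probability that all ranks in group \(i\) are at most \(z\) is \(C_i(z)\coloneqq\int_0^zq_i(t,z)\,dt\), which is continuous and strictly increasing. Rank \(t\) of group \(i\) therefore assigns probability
\begin{equation}\label{eq:win}
q_i(t,G_i(b))\prod_{j\ne i}C_j(G_j(b))
\end{equation}
to the event that no rival bids more than \(b\).

The next two lemmas do not use the monotonicity of \(\lambda_i\) in \(t\), so they apply equally to \(E(\hat u)\). The first collects facts of a standard kind; compare \citet{mr03}. Omitted proofs are in the appendix.

\begin{lemma}\label{lem:basic}
Let \(\beta\in E(u)\).
\begin{enumerate}
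\item An optimizing rank earns a positive expected gain if and only if \(w_i(t)>\ub\). In that case she bids in \([\ub,w_i(t))\) and ties for the highest bid with probability zero.
\item If group \(i\) pools, then \(n_i=1\), and every other group \(j\) has \(G_j(\ub)>0\), has no atom at \(\ub\), and does not pool.
\item For each \(a>\ub\) there is \(\kappa>0\) such that \(w_i(t)-\beta_i(t)\ge\kappa\) for every optimizing rank with \(\beta_i(t)>a\).
\item No \(G_i\) has an atom above \(\ub\).
\end{enumerate}
\end{lemma}

For \(b>\ub\), define
\[
y_i(b)\coloneqq L_i(G_i(b))+\sum_{j\ne i}\log C_j(G_j(b)),\qquad\text{where}\qquad L_i(z)\coloneqq-\int_z^1\Lambda_i(\zeta)\,d\zeta.
\]
This function is continuous and nondecreasing. Let \(y_i(\ub)\in[-\infty,0]\) be its right limit at \(\ub\). In a smooth equilibrium, the first-order condition is \(y_i'(b)=\lambda_i(G_i(b),b)\) at bids that group \(i\) uses. A group may skip a range of bids, however, so we work with two inequalities instead.

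\begin{lemma}\label{lem:chain}
Let \(\beta\in E(u)\), \(\ub\le a<c\), and \(h>0\).
\begin{enumerate}
\item Suppose \(a>\ub\) and \(c\) is the bid of an optimizing rank of group \(i\). There is a step function \(\theta\colon[a,c]\to(0,1)\) with \(\theta\le G_i+h\) and
\[
y_i(c)-y_i(a)\ge\int_a^c\lambda_i(\theta(b),b)\,db-h.
\]
\item Suppose \(a>\ub\) is the bid of an optimizing rank of group \(i\), or \(a=\ub\) and group \(i\) pools. There is a step function \(\theta\colon[a,c]\to(0,1)\) with \(\theta\ge G_i-h\) and
\[
y_i(c)-y_i(a)\le\int_a^c\lambda_i(\theta(b),b)\,db+h.
\]
\end{enumerate}
\end{lemma}

From now on, \(\ub\) denotes the floor of \(\beta\in E(u)\) and \(b_*\) the floor of \(\hat\beta\in E(\hat u)\). Our first comparison allows any number of groups, and it takes the place of a boundary normalization.

\begin{proposition}\label{prop:floor}
For any \(\beta\in E(u)\) and \(\hat\beta\in E(\hat u)\), \(b_*\ge\ub\).
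\end{proposition}

\section{Equilibrium Analysis: Two Groups}\label{sec:two}

Call the members of group 1 \emph{insiders}. They face \(m\ge0\) \emph{outsiders}, who form group 2 and whose ranks are independent. When \(m=0\) there is only one group. No relation is imposed between the two groups' values, outside options or utilities.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold in this environment. Suppose the insiders become more risk averse and the outsiders' utility is unchanged. For any \(\beta\in E(u)\) and any \(\hat\beta\in E(\hat u)\), we have \(\hat G_1\le G_1\) on \((b_*,\infty)\), and
\[
\hat\beta_1(t)\ge\beta_1(t)\quad\text{for almost every }t\text{ with }w_1(t)>b_*.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The ranks left out earn nothing in the new equilibrium, so their bids are not pinned down. For \(m=0\), the conclusion is that of Theorem~4.2 in \citet{pw26}. We dispense with their differentiability, interiority and boundary conditions, but we add Assumption~\ref{ass}, which restricts the outside option and the correlation more than they do. Part (3) of the assumption enters only through Proposition~\ref{prop:floor}, so it can be dropped if the floors are assumed equal, as they are in that paper.

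For independent values, the restriction to monotone pure strategies is without loss.

\begin{corollary}\label{cor:ipv}
Suppose all values are independent, bounded and atomless, and outside options are constant within each of the two groups. Then Theorem~\ref{thm:main} holds for all group-symmetric Bayes--Nash equilibria without overbidding, pure or mixed. With two bidders, it holds for all equilibria without overbidding.
\end{corollary}

To see the idea of the theorem, suppose the insiders retreat on an interval of bids, meaning that \(\hat G_1>G_1\) there. Each of those bids is now made by a higher and more risk-averse type, who needs a smaller increase in her chance of winning to justify bidding more. Her chance of winning must therefore grow more slowly than before. The insiders' own distribution is unchanged at the two ends of the interval, so the ratio \(\hat G_2/G_2\) must fall across it. If the ratio falls through a level above one, the outsiders' incentives force another such retreat at lower bids. If it falls through a level below one, they force another at higher bids. The ratio then crosses the same level infinitely often, which Theorem~\ref{thm:banach} rules out for almost every level.

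\subsection{When Both Groups Change}

The step toward higher bids uses the fact that the outsiders have not become more risk averse themselves. That hypothesis cannot be removed. In the examples below, outside options are zero, values are independent, bounded and atomless, and the reserve binds.

\begin{proposition}\label{prop:both}
Let \(u\) and \(\phi\) be \(C^2\), strictly increasing and concave on \(\mathbb R\), with \(\phi\) not affine on \(u([0,\infty))\).
\begin{enumerate}
\item There is a two-bidder auction with equilibria \(\beta\) under the common utility \(u\) and \(\hat\beta\) under the common utility \(\phi\circ u\), such that \(r\le\hat\beta_2<\beta_2\) on an interval of ranks.
\item For linear \(u\) and a suitable such \(\phi\), the auction can be chosen so that expected revenue strictly falls as well. In that auction, the same two effects occur if only bidder 1 becomes more risk averse.
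\end{enumerate}
\end{proposition}

In the example, risk aversion has a larger proportional effect on bidder 1, whose stakes are higher. She is now content with a more slowly rising chance of winning. Equilibrium delivers this by thinning out bidder 2's bids above the reserve.

\section{Equilibrium Analysis: Many Groups}\label{sec:many}

Now let each bidder form her own group, so that all ranks are independent. With three bidders, even the effect of a bidder's risk aversion on her own bid can be reversed.

\begin{proposition}\label{prop:three}
There is an auction with three risk-neutral bidders, zero outside options, independent, bounded, atomless values and a binding reserve with the following property. For some increase in the risk aversion of bidder 1 alone, there are \(\beta\in E(u)\) and \(\hat\beta\in E(\hat u)\) with \(r\le\hat\beta_1<\beta_1\) on an interval of ranks.
\end{proposition}

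Bidder 1's high types crowd into the top of the bid range. This pushes a strong rival down into the range where her low types compete, and some of them retreat to the reserve.

Safety still determines the direction of the change on average. The appropriate weight on a unit increase in the bid is \(\lambda_i-\hat\lambda_i\ge0\), the amount by which risk aversion has lowered its proportional cost.

\begin{theorem}\label{thm:average}
Let Assumption~\ref{ass} hold, let each bidder form her own group, and let \(F_i(r)>0\) for all \(i\). Let \(\hat u_i=\phi_i\circ u_i\), where the \(\phi_i\) may differ and may be affine. For any \(\beta\in E(u)\) and \(\hat\beta\in E(\hat u)\),
\begin{equation}\label{eq:average}
\sum_{i=1}^n\int_{F_i(r)}^1\left(\int_{\beta_i(t)}^{\hat\beta_i(t)}\bigl[\lambda_i(t,b)-\hat\lambda_i(t,b)\bigr]\,db\right)\frac{dt}{t}\ \ge\ 0.
\end{equation}
The inequality is strict unless \(\hat\beta_i=\beta_i\) almost everywhere on \((F_i(r),1)\) for every \(i\).
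\end{theorem}

The inner integral is signed. So if the equilibrium changes at all, some bidder who became more risk averse bids strictly more with positive probability. If outside options are zero and all bidders move from risk neutrality to \(x^\rho\) with \(\rho<1\), then \eqref{eq:average} says that the geometric mean of the shading \(v_i-\beta_i\), with weights \(dt/t\), weakly falls. Finally, taking \(\hat u=u\) shows that the reversals in Propositions~\ref{prop:both} and~\ref{prop:three} do not depend on which equilibria are selected.

\appendix

\section{Omitted Proofs}

\subsection{Lemma~\ref{lem:basic} Proof}

\begin{proof}
(1) If \(w_i(t)>\ub\), any bid in \((\ub,w_i(t))\) yields a positive expected gain. Conversely, suppose the bid \(p=\beta_i(t)\) yields a positive expected gain. Then \(G_j(p)>0\) for \(j\ne i\), and \(G_i(p)\ge t>0\), so \(\ub\le p<w_i(t)\). If she tied for the highest bid with positive probability, a slightly higher bid would be better.

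(2) Suppose an interval of ranks of group \(i\) with \(w_i>\ub\) all bid \(p\). Take an optimizing rank in its interior. By (1), the product \eqref{eq:win} at \(b=p\) is positive and does not change when the bid distributions are replaced by their left limits. Each \(C_j\) is strictly increasing, and \(\Lambda_i>0\) if \(n_i\ge2\). Hence
\begin{equation}\label{eq:atom}
n_i=1\qquad\text{and}\qquad G_j(p-)=G_j(p)>0\quad\text{for all }j\ne i.
\end{equation}
If a group \(i\) pools, then by (1) its ranks in \((F_i(\ub),G_i(\ub))\) bid exactly \(\ub\). So \eqref{eq:atom} gives (2).

(3) Fix \(\ub<a''<a'<a\). A rank that bids more than \(a\) has \(t\ge G_i(a)>0\) and \(w_i(t)>a\). By bidding \(a'\), she would win with at least the probability \eqref{eq:win} at \(b=a''\), and gain at least \(u_i(s_i(t)+a-a')-u_i(s_i(t))\). Both quantities are bounded away from zero over such ranks. If she is optimizing, so is \(g_i(t,\beta_i(t))\). Uniform continuity of \(u_i\) on bounded sets gives \(\kappa\).

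(4) Suppose \(G_i\) has an atom at \(p>\ub\), so that \eqref{eq:atom} holds. Take \(a\in(\ub,p)\), the corresponding \(\kappa\), and \(0<\eta<\min\{p-a,\kappa/2\}\). Consider an optimizing rival who bids in \((p-\eta,p)\). Switching to \(p+\eta\) multiplies her chance of winning by at least \(G_i(p)/G_i(p-)>1\). By concavity, it multiplies her gain by at least \(1-2\eta/\kappa\). For small \(\eta\) this is profitable, so almost surely no rival bids in \((p-\eta,p]\). But then bidder \(i\) strictly prefers \(p-\eta/2\) to \(p\), a contradiction.
\end{proof}

\subsection{Lemma~\ref{lem:chain} Proof}

\begin{proof}
Drop the subscript \(i\). By Lemma~\ref{lem:basic}(4), \(G(\beta(t))=t\) whenever \(\beta(t)>\ub\). Choose \(G(a)=z_0\le\dots\le z_N=G(c)\) with steps of at most \(\delta\), where \(z_1,\dots,z_{N-1}\) are distinct optimizing ranks in \((G(a),G(c))\). If \(G(a)=G(c)\), take \(N=1\). Put \(b_0=a\), \(b_N=c\), and \(b_l=\beta(z_l)\) otherwise. Then \(b_0<\dots<b_N\), \(G(b_l)=z_l\), and \(z_0>0\).

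By Lemma~\ref{lem:basic}(2) and (4), the chance of winning at each \(b_l\) is given by \eqref{eq:win}. So when a rank \(t\) with \(w(t)>b_l\) moves from \(b_{l-1}\) to \(b_l\), the logarithm of her expected gain changes by
\begin{equation}\label{eq:step}
y(b_l)-y(b_{l-1})-\int_{b_{l-1}}^{b_l}\lambda(t,b)\,db+\int_{z_{l-1}}^{z_l}\bigl[\partial_z\log q(t,z)-\Lambda(z)\bigr]\,dz.
\end{equation}
The function \(\partial_z\log q\) is uniformly continuous on \([z_0,1]^2\). Take \(\delta\le h/2\) so small that the last integral has absolute value at most \(h(z_l-z_{l-1})\) whenever \(t\in\{z_{l-1},z_l\}\).

In case (1), rank \(z_l\) optimally bids \(b_l\) for every \(l\ge1\). So \eqref{eq:step} is nonnegative at \(t=z_l\). Sum over \(l\), and set \(\theta=z_l\) between \(b_{l-1}\) and \(b_l\).

In case (2) with \(a>\ub\), rank \(z_{l-1}\) optimally bids \(b_{l-1}\) for every \(l\ge1\). Set \(\theta=z_{l-1}\) between \(b_{l-1}\) and \(b_l\). If \(w(z_{l-1})\le b_l\) for some \(l\), the integral in the statement is infinite. Otherwise \eqref{eq:step} is nonpositive at \(t=z_{l-1}\), and we sum over \(l\). If instead \(a=\ub\) and the group pools, use in place of rank \(z_0\) an optimizing rank in \((F(\ub),z_0)\) within \(\delta\) of \(z_0\). This rank bids \(\ub\). The group is a single bidder, so the last integral in \eqref{eq:step} vanishes, and the same argument applies.
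\end{proof}

\subsection{Proposition~\ref{prop:floor} Proof}

\begin{proof}
Suppose \(b_*<\ub\). Then \(\ub>r\), so some group \(i\) has \(G_i=0\) on \([r,\ub)\). All of its ranks have \(w_i\ge\beta_i\ge\ub>b_*\).

Suppose first that \(n_i\ge2\). The group does not pool under \(\hat\beta\), so \(\hat G_i(b_*)=F_i(b_*)=0\), while \(\hat G_i>0\) above \(b_*\). It therefore has optimizing bids \(a>b_*\) arbitrarily close to \(b_*\). Fix \(c\in(b_*,\ub)\). By Lemma~\ref{lem:safe}, \(\hat\lambda_i\le1/(\ub-c)\) at bids below \(c\). So Lemma~\ref{lem:chain}(2) bounds \(\hat y_i(c)-\hat y_i(a)\) uniformly in \(a\). But \(\hat y_i(a)\le L_i(\hat G_i(a))\to-\infty\) by Assumption~\ref{ass}(3), a contradiction.

Hence \(n_i=1\). In each equilibrium, bidder \(i\) almost surely bids at least the floor. By Lemma~\ref{lem:basic}(2), no other group pools in either equilibrium. Let \(H(b)\coloneqq\prod_{j\ne i}C_j(F_j(b))\). Take a sequence of ranks \(t\downarrow0\), optimizing in both equilibria, along which \((v_i(t),s_i(t))\) converges. Let \(g_0\) and \(\hat g_0\) be the gain functions at the limit. The bids of these ranks converge from above to \(\ub\) and \(b_*\), so their expected gains converge to \(H(\ub)g_0(\ub)\) and \(H(b_*)\hat g_0(b_*)\), respectively.

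Under \(\beta\), any bid above \(b_*\) wins with probability at least \(H(b_*)\). Therefore
\begin{equation}\label{eq:floor}
H(\ub)g_0(\ub)\ge H(b_*)g_0(b_*).
\end{equation}
Under \(\hat\beta\), Lemma~\ref{lem:basic}(3) gives \(p\in(b_*,\ub)\) such that all optimizing rivals with \(w_j\le\ub\) bid less than \(p\). So \(p\) wins with some probability \(\pi>0\) that is at least \(H(\ub)\), and
\[
H(b_*)\hat g_0(b_*)\ge\pi\hat g_0(p)>H(\ub)\hat g_0(\ub).
\]
In particular \(H(b_*)>0\), so \(g_0(\ub)>0\) by \eqref{eq:floor}. Since \(\hat g_0/g_0\) is nondecreasing, \eqref{eq:floor} also holds with \(\hat g_0\) in place of \(g_0\). This contradicts the last display.
\end{proof}

\subsection{Theorem~\ref{thm:main} Proof}\label{a:main}

\begin{proof}
By Proposition~\ref{prop:floor}, \(b_*\ge\ub\). For \(\eps\ge0\) and \(b>b_*\), define
\[
d_i^\eps(b)\coloneqq\log\hat G_i(b)-\log G_i(b+\eps)\qquad\text{and}\qquad\Delta_i^\eps(b)\coloneqq\hat y_i(b)-y_i(b+\eps).
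\]
Both functions are continuous and vanish for large \(b\). If \(\eps>0\), they extend continuously to \(b_*\) with values in \([-\infty,\infty)\). In that case, because \(G_i(b_*+\eps)\ge F_i(b_*)\),
\begin{equation}\label{eq:pool}
d_i^\eps(b_*)>0\quad\Longrightarrow\quad\text{group }i\text{ pools under }\hat\beta.
\end{equation}
Sets such as \(\{d_i^\eps>\ell\}\) are understood as open subsets of \((b_*,\infty)\), and ``component'' means connected component.

\begin{claim}\label{cl:compare}
Let \(\ell\ge0\), let \((a,c)\) be a component of \(\{d_i^\eps>\ell\}\), and suppose \(a>b_*\) or \(\eps>0\). Then \(\Delta_i^\eps(a)>\Delta_i^\eps(c)\). More precisely, let \(J\subset(a,c)\) be a compact interval of positive length on which
\begin{equation}\label{eq:J}
G_i(b+\eps)<t'<t''<\hat G_i(b)
\end{equation}
for some constants \(t'\) and \(t''\). Then
\[
\Delta_i^\eps(a)-\Delta_i^\eps(c)\ge\gamma\coloneqq\int_J\bigl[\lambda_i(t',b)-\lambda_i(t'',b)\bigr]\,db>0.
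\]
\end{claim}
\begin{proof}
Such a \(J\) exists by continuity. On \(J\) we have \(w_i(t')\ge\beta_i(t')>b\), so \(0<\gamma<\infty\) by Assumption~\ref{ass}(1).

For \(b\in(a,c)\) we have \(d_i^\eps(b)>\ell=d_i^\eps(c)\), which implies \(G_i(b+\eps)<G_i(c+\eps)\). So there are points \(c'<c\), arbitrarily close to \(c\), such that \(c'+\eps\) is the bid of an optimizing rank of group \(i\) under \(\beta\). If \(d_i^\eps(a)=\ell\), then likewise \(\hat G_i(b)>\hat G_i(a)\), and the group has optimizing bids \(a'>a\) under \(\hat\beta\) arbitrarily close to \(a\). Otherwise \(a=b_*\) and \(d_i^\eps(b_*)>0\), so the group pools under \(\hat\beta\), and we take \(a'=b_*\). In either case we may assume \(J\subset[a',c']\), and \(d_i^\eps>0\) on \([a',c']\).

Take \(h>0\) so small that \(G_i(b+\eps)+h<\hat G_i(b)-h\) on \([a',c']\), and that \(G_i(b+\eps)+h<t'\) and \(t''<\hat G_i(b)-h\) on \(J\). Apply Lemma~\ref{lem:chain}(1) to \(\beta\) on \([a'+\eps,c'+\eps]\), and Lemma~\ref{lem:chain}(2) to \(\hat\beta\) on \([a',c']\). The resulting step functions satisfy \(\theta(b+\eps)<\hat\theta(b)\). By Lemma~\ref{lem:safe} and Assumption~\ref{ass}(1),
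\[
\hat\lambda_i(\hat\theta(b),b)\le\lambda_i(\hat\theta(b),b)\le\lambda_i(\theta(b+\eps),b)\le\lambda_i(\theta(b+\eps),b+\eps).
\]
The last term is integrable, by Lemma~\ref{lem:chain}(1). On \(J\), the middle inequality has slack at least \(\lambda_i(t',b)-\lambda_i(t'',b)\). Integrating gives \(\Delta_i^\eps(a')-\Delta_i^\eps(c')\ge\gamma-2h\). Let \(h\downarrow0\), and then let \(a'\to a\) and \(c'\to c\).
\end{proof}

If \(\hat u_i=u_i\), \(\eps=0\) and \(a>b_*\), the proof is also valid with the two equilibria exchanged. Thus, for such a group and \(\ell<0\), a component \((a,c)\) of \(\{d_i^0<\ell\}\) with \(a>b_*\) satisfies \(\Delta_i^0(a)<\Delta_i^0(c)\).

Now write
\[
X^\eps(b)\coloneqq\log C_1(\hat G_1(b))-\log C_1(G_1(b+\eps))\qquad\text{and}\qquad Z^\eps\coloneqq d_2^\eps,
\]
with \(Z^\eps\coloneqq0\) if \(m=0\). The function \(X^\eps\) has the sign of \(d_1^\eps\). The outsiders are independent, so \(C_2(z)=z^m\) and \(L_2(z)=(m-1)\log z\). Hence
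\[
\Delta_1^\eps(b)=L_1(\hat G_1(b))-L_1(G_1(b+\eps))+mZ^\eps(b),
\]
and, if \(m\ge1\), \(\Delta_2^\eps=X^\eps+(m-1)Z^\eps\).

\begin{claim}\label{cl:rules}
The following hold.
\begin{enumerate}
\item If \((a,c)\) is a component of \(\{X^\eps>0\}\), and \(a>b_*\) or \(\eps>0\), then \(m\bigl(Z^\eps(a)-Z^\eps(c)\bigr)\ge\gamma>0\), with \(\gamma\) as in Claim~\ref{cl:compare} for \(i=1\).
\item If \(\eps>0\), \(\ell>0\), and \((a,c)\) is a component of \(\{Z^\eps>\ell\}\) with \(X^\eps(c)>0\), then \(a>b_*\) and \(X^\eps(a)>0\).
\item If \(\ell<0\), and \((a,c)\) is a component of \(\{Z^0<\ell\}\) with \(a>b_*\) and \(X^0(a)>0\), then \(X^0(c)>0\).
\end{enumerate}
\end{claim}
\begin{proof}
(1) The two \(L_1\) terms cancel wherever \(X^\eps=0\). This covers both endpoints unless \(a=b_*\) and \(X^\eps(b_*)>0\). In that case the insiders pool by \eqref{eq:pool}, so \(n_1=1\) and \(L_1=0\). Now apply Claim~\ref{cl:compare}.

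(2) Suppose \(a=b_*\). Then \(Z^\eps(b_*)\ge\ell>0\), so the outsiders pool. By Lemma~\ref{lem:basic}(2), \(m=1\) and the insiders do not pool. So \(\Delta_2^\eps=X^\eps\), and \(X^\eps(b_*)\le0<X^\eps(c)\), contrary to Claim~\ref{cl:compare}. Hence \(a>b_*\) and \(Z^\eps(a)=Z^\eps(c)=\ell\). Claim~\ref{cl:compare} now gives \(X^\eps(a)>X^\eps(c)\).

(3) Here \(Z^0(a)=Z^0(c)=\ell\). The exchanged form of Claim~\ref{cl:compare} gives \(X^0(c)>X^0(a)\).
\end{proof}

Suppose, toward a contradiction, that \(\{X^0>0\}\) has a component \((a,c)\). Fix \(J\), \(t'\) and \(t''\) satisfying \eqref{eq:J} for \(i=1\) and \(\eps=0\). They also satisfy \eqref{eq:J} for all small \(\eps>0\), with the same \(\gamma\). Let \((a_\eps,c_\eps)\) be the component of \(\{X^\eps>0\}\) that contains \(J\). If \(m=0\), Claim~\ref{cl:rules}(1) is already a contradiction, so let \(m\ge1\).

We have \(X^\eps\le X^0\) and \(Z^\eps\le Z^0\), and both converge locally uniformly on \((b_*,\infty)\) as \(\eps\downarrow0\). So \((a_\eps,c_\eps)\subseteq(a,c)\), \(c_\eps\to c\), and \(Z^\eps(c_\eps)\to Z^0(c)\). Claim~\ref{cl:rules}(1) gives \(Z^\eps(a_\eps)\ge Z^\eps(c_\eps)+\gamma/m\). We can therefore fix \(\eps>0\) with
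\begin{equation}\label{eq:gap}
Z^\eps(a_\eps)>\max\{Z^\eps(c_\eps),Z^0(c)\}.
\end{equation}

\emph{Case 1: \(Z^0(c)\ge0\).} On \([b_*,\infty)\), \(\exp Z^\eps\) is a ratio of bounded, continuous, monotone functions whose denominator is bounded away from zero. So it has bounded variation, and it equals one for large \(b\). By Theorem~\ref{thm:banach} and \eqref{eq:gap}, there is a level \(\ell\) that \(Z^\eps\) takes only finitely many times, with
\[
\max\{0,Z^\eps(c_\eps)\}<\ell<Z^\eps(a_\eps).
\]
Call a component of \(\{X^\eps>0\}\) \emph{marked} if it contains a point where \(Z^\eps=\ell\), and \(Z^\eps>\ell\) at its left endpoint. There are finitely many marked components, and \((a_\eps,c_\eps)\) is one.

Take the leftmost. Let \(\alpha\) be its left endpoint and \(p\) its first point with \(Z^\eps(p)=\ell\). Then \(Z^\eps>\ell\) on \([\alpha,p)\), so \(\{Z^\eps>\ell\}\) has a component \((p',p)\) with \(p'\le\alpha\). By Claim~\ref{cl:rules}(2), \(p'>b_*\) and \(X^\eps(p')>0\). It follows that \(Z^\eps(p')=\ell\), \(p'<\alpha\), and \(X^\eps(\alpha)=0\). The component of \(\{X^\eps>0\}\) containing \(p'\) thus has its right endpoint in \((p',\alpha]\), where \(Z^\eps>\ell\). By Claim~\ref{cl:rules}(1), \(Z^\eps>\ell\) at its left endpoint too. This component is marked and lies further left, a contradiction.

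\emph{Case 2: \(Z^0(c)<0\).} By \eqref{eq:gap} and \(Z^0\ge Z^\eps\), some \(b_0\in(a,c)\) just above \(a_\eps\) has \(Z^0(b_0)>Z^0(c)\). As before, there is a level \(\ell\) that \(Z^0\) takes only finitely many times on \([b_0,\infty)\), with
\[
Z^0(c)<\ell<\min\{0,Z^0(b_0)\}.
\]
Now call a component of \(\{X^0>0\}\) marked if it contains a point above \(b_0\) where \(Z^0=\ell\), and \(Z^0<\ell\) at its right endpoint. There are finitely many, and \((a,c)\) is one.

Take the rightmost. Let \(\alpha\) be its right endpoint and \(p\) its last point with \(Z^0(p)=\ell\). Then \(\{Z^0<\ell\}\) has a component \((p,p')\) with \(\alpha<p'<\infty\) and \(Z^0(p')=\ell\). By Claim~\ref{cl:rules}(3), \(X^0(p')>0\). The component of \(\{X^0>0\}\) containing \(p'\) has its left endpoint in \([\alpha,p')\), where \(Z^0<\ell\). By Claim~\ref{cl:rules}(1), \(Z^0<\ell\) at its right endpoint too. This component is marked and lies further right, a contradiction.

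Hence \(\hat G_1\le G_1\) on \((b_*,\infty)\). Finally, almost every rank \(t\) with \(w_1(t)>b_*\) is a continuity point of \(\beta_1\) and has \(\hat\beta_1(t)\ge b_*\). If such a rank had \(\hat\beta_1(t)<b<\beta_1(t)\) for some \(b\), then \(\hat G_1(b)\ge t>G_1(b)\), which we have ruled out.
\end{proof}

\subsection{Corollary~\ref{cor:ipv} Proof}\label{a:ipv}

\begin{proof}
Let \(v_i\) be the quantile function of group \(i\)'s values. It is strictly increasing, so Assumption~\ref{ass} holds both before and after the transformation. Take either equilibrium, and define \(G_i\) and the floor \(\ub\) from its bid distributions. The argument for Lemma~\ref{lem:basic}(1) shows that ranks with \(w_i>\ub\) earn a positive gain and almost surely bid at least \(\ub\). The other ranks bid at most \(\ub\), and almost none of them can earn a positive gain.

By independence, the chance \(\pi(b)\) of winning with \(b\) does not depend on one's own rank. Suppose ranks \(t<t'\) with positive gains have best responses \(p>p'\), respectively. Then
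\[
\log\frac{\pi(p)}{\pi(p')}\ge\int_{p'}^p\lambda_i(t,b)\,db>\int_{p'}^p\lambda_i(t',b)\,db\ge\log\frac{\pi(p)}{\pi(p')},
\]
which is impossible. So their best responses are ordered by rank, and are unique for all but countably many ranks.

It follows that ranks with \(w_i>\ub\) almost surely bid the quantile \(G_i^{-1}(t)\). Now let every rank bid \(G_i^{-1}(t)\). The bid distributions are unchanged, and \(G_i^{-1}\le w_i\) because \(G_i\ge F_i\). This profile is an equilibrium of the form in \S\ref{sec:model}, so Proposition~\ref{prop:floor} and Theorem~\ref{thm:main} apply.
\end{proof}

\subsection{Propositions~\ref{prop:both} and~\ref{prop:three} Proofs}

The examples share one construction, in which values rarely exceed the reserve. Let \(n\in\{2,3\}\) bidders be independent, with \(r=0\), \(s_i=0\) and \(u_i(0)=0\), and write \(k_i\coloneqq u_i'/u_i\).\footnote{Adding a constant to the reserve and to all values and bids makes the values positive. The probability of sale is the same in the two equilibria, so the revenue comparison is unaffected.} Let \(V_i\colon[0,\bar z_i)\to(0,\infty)\) be a nonincreasing, right-continuous step function, and let \(u_i\) be \(C^2\). For small \(\eta>0\), define the \emph{depth} of rank \(t\) as \(z=-(\log t)/\eta\), and set
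\[
v_i(t)\coloneqq\begin{cases}V_i(z)-\eta z,&z<\bar z_i,\\ t-1,&z\ge\bar z_i.\end{cases}
\]
These values are bounded and strictly increasing in \(t\), and \(F_i(0)>0\).

Define the \emph{limit path} \(z(\tau)\) as follows. Start at \(z(0)=0\), let \(A\coloneqq\{i\colon z_i<\bar z_i\}\), hold the coordinates outside \(A\) fixed, and solve
\begin{equation}\label{eq:path}
\sum_{j\in A\setminus\{i\}}\dot z_j=k_i(V_i(z_i)),\qquad i\in A.
\end{equation}
Stop at the time \(T^0\) when only one bidder remains in \(A\). Call the path \emph{regular} if three conditions hold. All speeds in \(A\) are positive. No two coordinates reach breakpoints at the same time, counting the \(\bar z_i\) as breakpoints. And \(\sum_{j\in A}\dot z_j>k_i(V_i(\bar z_i-))\) for \(i\notin A\) before the path stops.

\begin{lemma}\label{lem:construct}
If the limit path is regular, then for all small \(\eta>0\) there is an equilibrium in \(E(u)\) with highest bid \(\eta T^\eta\) and
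\[
G_i\bigl(\eta(T^\eta-\tau)\bigr)=\exp\bigl(-\eta z_i^\eta(\tau)\bigr),\qquad0\le\tau\le T^\eta.
\]
Here \(T^\eta\to T^0\) and \(z^\eta\to z\) uniformly as \(\eta\downarrow0\), with paths held constant after they stop. The remaining bidder \(i\) bids above zero at depths below \(z_i^\eta(T^\eta)\), and bids zero at depths from there to \(\bar z_i\).
\end{lemma}
\begin{proof}
For \(T\in[0,T^0+1]\), replace the right side of \eqref{eq:path} by \(k_i\bigl(V_i(z_i)-\eta z_i-\eta(T-\tau)\bigr)\). Between breakpoints this is a \(C^1\) system, within \(O(\eta)\) of one with constant speeds. The limit path meets its finitely many breakpoints one at a time and at positive speed. So for small \(\eta\) the new path meets them in the same order, its stopping time is continuous in \(T\), and path and stopping time converge to their limits uniformly in \(T\). By the intermediate value theorem, some \(T=T^\eta\) equals its own stopping time. Call the resulting path \(z^\eta\).

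While \(i\in A\), let the rank at depth \(z_i^\eta(\tau)\) bid \(\eta(T^\eta-\tau)\). Let the remaining bidder's other ranks with positive values bid zero, and let ranks with negative values abstain. For small \(\eta\) nobody overbids, and the \(G_i\) are as stated.

Between breakpoints, \(y_i'(b)=\sum_{j\ne i}\dot z_j^\eta\). On bidder \(i\)'s range of positive bids this equals \(k_i(v-b)\), where \(v\) is the value that bids \(b\). Below that range it exceeds \(k_i(v-b)\) for all of her positive values \(v\), by regularity. Since \(k_i\) is decreasing, \(y_i(b)+\log u_i(v_i(t)-b)\) rises up to the prescribed bid and falls after it, for every rank with a positive value. A bid of exactly zero earns at most the limit from the right. It earns exactly that limit for the remaining bidder, whose rivals have no atom there. Abstaining is optimal at negative values, so the profile is an equilibrium.
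\end{proof}

Let \(u^\circ\) be a smooth, strictly increasing, concave function equal to \(x\) for \(x\le5\) and to \((2x+6)/3\) for \(x\ge7\). One is obtained by mollifying the minimum of these two lines. Its ratio \((u^\circ)'/u^\circ\) equals \(1/4\) at \(x=4\) and \(1/12\) at \(x=9\).

\begin{proof}[Proof of Proposition~\ref{prop:both}]
(1) Normalize \(u(0)=\phi(0)=0\), and let
\[
\rho(x)\coloneqq\frac{\hat k(x)}{k(x)}=\frac{u(x)\phi'(u(x))}{\phi(u(x))}\le1.
\]
Then \(\rho(x)\to1\) as \(x\downarrow0\). Because \(\phi\) is not affine on \(u([0,\infty))\), some \(V_1>0\) has \(\rho(V_1)<1\). Choose \(V_2>0\) with \(\rho(V_2)>\rho(V_1)\). Use these constants as the step functions, with \(\bar z_1=1\) and \(\bar z_2>k(V_1)/k(V_2)\).

The limit path has \(\dot z_1=k(V_2)\) and \(\dot z_2=k(V_1)\). It is regular, and bidder 2 remains, at depth \(k(V_1)/k(V_2)\). After the transformation the path is again regular, and her final depth is multiplied by \(\rho(V_1)/\rho(V_2)<1\). By Lemma~\ref{lem:construct}, for small \(\eta\) an interval of her ranks bids above zero before the transformation and zero after it.

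(2) Take \(u(x)=x\), \(\phi=u^\circ\), \(V_1=9\) and \(V_2=4\). Both limit paths stop at \(T^0=4\). Expected revenue is
\[
\int_0^\infty\bigl(1-G_1(b)G_2(b)\bigr)\,db=\eta^2\int_0^{4}\bigl(z_1(\tau)+z_2(\tau)\bigr)\,d\tau+o(\eta^2).
\]
The coefficient of \(\eta^2\) falls from \(8\left(\frac14+\frac19\right)=\frac{26}{9}\) to \(8\left(\frac14+\frac1{12}\right)=\frac{24}{9}\). Bidder 2's payoff never exceeds \(4\), and \(u^\circ=u\) on that range. So it makes no difference whether her utility is transformed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let \(V_1=9\) on \([0,27)\) and \(V_1=4\) on \([27,40)\). Let \(V_2=9\) on \([0,38)\). Let \(V_3=9\) on \([0,12)\) and \(V_3=6\) on \([12,33)\). Initially \(u_i(x)=x\) for all \(i\). Bidder 1's utility then becomes \(u^\circ\).

With three bidders in \(A\), \eqref{eq:path} gives \(\dot z_1=(k_2+k_3-k_1)/2\), and symmetrically for the others. Once bidder 2 has left, \(\dot z_1=k_3\) and \(\dot z_3=k_1\). Each limit path has four phases:
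\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|ccc}
 & 36\,(k_1,k_2,k_3) & 72\,\dot z & z\text{ at the end of the phase}\\ \hline
\text{Before} & (4,4,4) & (4,4,4) & (12,12,12)\\
 & (4,4,6) & (6,6,2) & (27,27,17)\\
 & (9,4,6) & (1,11,7) & (28,38,24)\\
 & (9,-,6) & (12,0,18) & (34,38,33)\\ \hline
\text{After} & (3,4,4) & (5,3,3) & (20,12,12)\\
 & (3,4,6) & (7,5,1) & (27,17,13)\\
 & (9,4,6) & (1,11,7) & (318/11,\,38,\,290/11)\\
 & (9,-,6) & (12,0,18) & (100/3,\,38,\,33)
\end{array}
\]
In the last phase, \(\dot z_1+\dot z_3=\frac16+\frac14>\frac19=k_2(9)\). So both paths are regular. Bidder 1 remains in both, and her final depth falls from \(34\) to \(100/3\). By Lemma~\ref{lem:construct}, for small \(\eta\) her ranks with depths in \((33.5,33.9)\) bid above the reserve when she is risk neutral, and exactly the reserve when she is risk averse.
\end{proof}

\subsection{Theorem~\ref{thm:average} Proof}

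\begin{proof}
Both floors equal \(r\). On \([r,\infty)\), the functions \(D_i\coloneqq\log\hat G_i-\log G_i\) are continuous, have bounded variation, and vanish for large \(b\). Let \(\Delta_i\coloneqq\hat y_i-y_i=\sum_{j\ne i}D_j\).

By Lemma~\ref{lem:basic}, for almost every \(t>F_i(r)\) the bid \(\beta_i(t)\) maximizes \(y_i+\log g_i(t,\cdot)\) on \([r,w_i(t))\). The comparison with \(r\) itself follows by taking limits from the right. The same holds with hats. Compare each of the two bids with the other, and add the two inequalities. This gives
\begin{equation}\label{eq:rp}
\int_{\beta_i(t)}^{\hat\beta_i(t)}\bigl[\lambda_i(t,b)-\hat\lambda_i(t,b)\bigr]\,db\ \ge\ \Delta_i(\beta_i(t))-\Delta_i(\hat\beta_i(t)).
\end{equation}
The right side is bounded, so the integrals in \eqref{eq:average} are well defined in \((-\infty,\infty]\).

The map \(\beta_i\) carries the measure \(dt/t\) on \((F_i(r),1)\) to the measure \(d\log G_i\) on \((r,\infty)\), plus an atom of size \(\log G_i(r)-\log F_i(r)\) at \(r\). The same holds for \(\hat\beta_i\). So the integral of the right side of \eqref{eq:rp} against \(dt/t\) is
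\[
-\int_{(r,\infty)}\Delta_i\,dD_i-\Delta_i(r)D_i(r).
\]
Let \(P\coloneqq\sum_{i<j}D_iD_j\). Then \(\sum_i\Delta_i\,dD_i=dP\) and \(\sum_i\Delta_iD_i=2P\). Summing the last display over \(i\) therefore gives \(P(r)-2P(r)=-P(r)\).

If \(D_i(r)>0\), bidder \(i\) pools under \(\hat\beta\). If \(D_i(r)<0\), she pools under \(\beta\). By Lemma~\ref{lem:basic}(2), at most one \(D_i(r)\) is positive and at most one is negative. Hence \(P(r)\le0\), which proves \eqref{eq:average}.

If \eqref{eq:average} is an equality, then so is \eqref{eq:rp} for every \(i\) and almost every \(t>F_i(r)\). Then \(\hat\beta_i(t)\) also maximizes \(y_i+\log g_i(t,\cdot)\). By the ordering argument in Appendix~\ref{a:ipv}, that maximizer is unique for all but countably many \(t\). So \(\hat\beta_i=\beta_i\) almost everywhere on \((F_i(r),1)\).
\end{proof}

\end{document}
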